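\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pf}{\noindent\textbf{Proof\,: }}
\newcommand{\epf}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{A Sharp Normal Approximation in Total Variation for the\\ Centre of Mass of Riemannian Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum likelihood estimate of the centre of a Riemannian Gaussian distribution, on the space of $m\times m$ symmetric positive definite matrices, is the Riemannian centre of mass of the samples. Said, Bombrun, Berthoumieu and Manton proved that this estimate is asymptotically normal, when the number $N$ of samples grows while $m$ and the dispersion $\sigma$ stay fixed. The present paper determines the error of this normal approximation, in total variation, for all $m\geq2$, $\sigma>0$ and $N\geq1$. Up to absolute constants, from above and from below, it equals $\min(1,\,m/N,\,m^2\sigma^2/N)$. The approximation is therefore valid exactly when $N$ is much larger than $\min(m,m^2\sigma^2)$. Whatever the dispersion, it is enough for $N$ to grow faster than the square root of the number of unknown parameters. As an application, confidence regions are constructed which require neither the value of $\sigma$ nor the normalising factor of the distribution.
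\end{abstract}
\begin{IEEEkeywords}
Symmetric positive definite matrices, Riemannian Gaussian distribution, centre of mass, total variation, high dimension
\end{IEEEkeywords}

\section{Introduction}
Covariance matrices are treated as data in radar, brain-computer interfaces and computer vision, and are commonly averaged with respect to Rao's distance $d$ on the space $\mathcal{P}_m$ of $m\times m$ symmetric positive definite matrices. A statistical model for this practice is the Riemannian Gaussian distribution $G(\bar Y,\sigma)$, proposed by Pennec~\cite{pennec} and developed by Said, Bombrun, Berthoumieu and Manton~\cite{said}. Its density with respect to Riemannian volume is
\begin{equation}\label{eq:pdf}
p(Y|\,\bar Y,\sigma)=\frac{1}{\zeta(\sigma)}\exp\left[-\frac{d^{\,2}(Y,\bar Y)}{2\sigma^2}\right]
\end{equation}
In~\cite{said}, an exact integral expression for $\zeta(\sigma)$ is the basis of a theory of inference. The maximum likelihood estimate of $\bar Y$ is the centre of mass $\hat Y_N$ of the samples $Y_1,\ldots,Y_N$, and the theory culminates in the asymptotic normality of $\hat Y_N$ (Propositions 7 and 11 of that paper). This last result asserts weak convergence, for fixed $m$ and $\sigma$, without a rate. It does not say how large $N$ should be, when the number $p=m(m+1)/2$ of unknown parameters is in the thousands.

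Later work has gone in three directions. First, the model was extended to other symmetric spaces~\cite{said2}, and $\zeta(\sigma)$ was evaluated as a Pfaffian and approximated for large $m$~\cite{tierz}\cite{said3}. Second, on a fixed manifold, Chen~\cite{chen} obtained the minimax rate of estimation up to logarithms, and Sun, Lin and Liu~\cite{sun} developed a theory of asymptotic efficiency. These complement the central limit theorems of~\cite{bhatta}\cite{kendall}, and the expansions for concentrated data in~\cite{pennec2}. Third, dimension-free bounds are now available for the distance between empirical and population centres of mass~\cite{legouic}\cite{brunel}\cite{boukhateb}. These control the size of the error, but do not approximate its distribution.

The present paper finds the exact order of the error in the normal approximation. Let $\s$ be the space of symmetric $m\times m$ matrices with zero trace, $q=p-1$ its dimension, and $\gamma$ its standard normal distribution for the Frobenius norm. Decompose the estimation error as
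$$
\log\big(\bar Y^{-1/2}\,\hat Y_N\,\bar Y^{-1/2}\big)=m^{-1/2}\,t_N\,I+\Delta \hspace{1cm}\Delta\in\s
$$
The scalar $t_N$ is exactly normal, with variance $\sigma^2/N$, and is independent of $\Delta$. Thus, only $\Delta$ needs to be considered. Put
\begin{equation}\label{eq:iota}
\iota=\frac{\sigma\zeta'(\sigma)/\zeta(\sigma)-1}{q\,\sigma^2}\hspace{1cm} Z_N=(N\iota)^{1/2}\,\Delta
\end{equation}
The number $\iota$ is the Fisher information in each direction of $\s$. In this notation, Proposition 11 of~\cite{said} says that the distribution $\mathcal{L}\{Z_N\}$ converges weakly to $\gamma$. The main result below, Proposition \ref{prop:main}, is that
\begin{equation}\label{eq:intro}
c\,\min\left(1,\frac mN,\frac{m^2\sigma^2}{N}\right)\;\leq\;\TV\big(\mathcal{L}\{Z_N\},\gamma\big)\;\leq\;C\,\min\left(1,\frac mN,\frac{m^2\sigma^2}{N}\right)
\end{equation}
for all $m\geq2$, $\sigma>0$ and $N\geq1$. Here $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and $c,C>0$ are absolute constants, whose numerical values are not pursued.

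For fixed $\sigma$, the necessary and sufficient condition for normality in total variation is therefore $N\gg p^{1/2}$. In comparison, general results on the normality of estimates or posterior distributions in growing dimension use conditions such as $N\gg p^2$~\cite{portnoy}\cite{katsevich}. The closest analogue of (\ref{eq:intro}) appears to be the transition from Wishart matrices to the Gaussian orthogonal ensemble, which takes place at $m^3$ degrees of freedom~\cite{bubeck}\cite{jiang}. There, the two densities to be compared are explicit, while no closed form is available here for the density of $Z_N$.

Section \ref{sec:geo} expands the squared Rao distance, with remainders which do not depend on $m$. Section \ref{sec:gauss} estimates $\iota$ and the sample averages which enter this expansion. It also represents the distribution of $Z_N$ as an average of posterior distributions, following an idea of Fisher~\cite{fisher} and Barndorff-Nielsen~\cite{bn}. Section \ref{sec:main} proves (\ref{eq:intro}) from two lemmas, and applies the same method to confidence regions. The lemmas are proved in the appendices.

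The decisive step is in Appendix \ref{app:upper}. The posterior distribution is not compared with $\gamma$ directly. It is first averaged over rotations, which does not affect the representation of $Z_N$. Concentration on the rotation group then shows that the leading anisotropic terms of the log-likelihood contribute only at second order.

Throughout, $m\geq2$. The letters $c,C$ denote positive absolute constants which may change from line to line, and $C_a$ depends only on $a$. For matrices, $|\cdot|$ is the Frobenius norm, $\langle\cdot,\cdot\rangle$ its scalar product, and $\|\cdot\|$ the operator norm. Note that $m^2/2\leq q\leq m^2$.

\section{Geometry of the squared Rao distance}\label{sec:geo}
Rao's distance is $d(Y,Y')=|\log(Y^{-1/2}Y'Y^{-1/2})|$. It is invariant under congruence and inversion, and the centre of mass of finitely many points is the only stationary point of the sum of their squared distances~\cite[Section II]{said}. Paragraph \ref{subsec:hess} describes the Hessian of $d^{\,2}$, and Paragraph \ref{subsec:taylor} bounds its higher derivatives.

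\subsection{Scale, shape and the Hessian}\label{subsec:hess}
Let $\mathcal{S}_m=\exp(\s)$ be the set of elements of $\mathcal{P}_m$ with determinant $1$. Sending $Y$ to its scale $m^{-1/2}\log\det Y$ and its shape $(\det Y)^{-1/m}\,Y$ identifies $\mathcal{P}_m$ with the Riemannian product $\mathbb{R}\times\mathcal{S}_m$. If $V\in\s$ has eigenvalues $v_i$, the volume element of $\mathcal{S}_m$ at $e^V$ is $J(V)\,dV$, where
$$
J(V)=\prod_{i<j}\frac{\sinh((v_i-v_j)/2)}{(v_i-v_j)/2}
$$
Since $|\frac12\coth(x/2)-1/x|\leq\frac12\min(1,|x|)$,
\begin{equation}\label{eq:J}
0\leq\log J(V)\leq m^{3/2}|V|\hspace{1cm}|\nabla\log J(V)|\leq m^{3/2}\|V\|
\end{equation}

Let $\psi(x)=(x/2)\coth(x/2)$. This function is even, with $1\leq\psi\leq1+|x|/2$, $|\psi'|\leq1/2$ and $0\leq\psi''\leq1$. For $X\in\s$ with eigenvalues $x_i$, let $H(X)$ be the self-adjoint operator on $\s$ which multiplies entry $(i,j)$, in an eigenbasis of $X$, by $\psi(x_i-x_j)$. It fixes the matrices which commute with $X$, and its trace is $q+\kappa(X)$, where
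$$
\kappa(X)=\sum_{i<j}\big(\psi(x_i-x_j)-1\big)
$$
For $X,V\in\s$, put $W(X,V)=\log(e^{-V/2}e^Xe^{-V/2})$, so that $d(e^X,e^V)=|W(X,V)|$. The divided difference formula for the derivative of the logarithm gives
\begin{equation}\label{eq:flow}
\frac{d}{dt}W(X,tV)=-H\big(W(X,tV)\big)V
\end{equation}
Accordingly, $V\mapsto\frac12d^{\,2}(e^X,e^V)$ is convex along lines through $0$. At $V=0$, its gradient is $-X$ and its Hessian is $H(X)$.

\begin{proposition}[Trace of the Hessian]\label{prop:kappa}
For $X,D\in\s$,
$$
|\nabla\kappa(X)|\leq m^{3/2}\min(1,2\|X\|)\hspace{1cm}\big|\kappa(W(X,D))-\kappa(X)+\langle\nabla\kappa(X),D\rangle\big|\leq m|D|^2
$$
\end{proposition}
\pf The gradient of $\kappa$ at a matrix $W$ with eigenvalues $w_i$ commutes with $W$, and has eigenvalues $k_i=\sum_l\psi'(w_i-w_l)$. This gives the first bound. By (\ref{eq:flow}), it also shows that along $W=W(X,tD)$ the derivative of $\kappa$ is $-\langle\nabla\kappa(W),D\rangle$. By the formula for the Hessian of a spectral function~\cite{lewis}, the second derivative, written in an eigenbasis of $W$, is
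$$
\sum_{i<j}\psi''(w_i-w_j)(D_{ii}-D_{jj})^2+\sum_{i\neq j}\frac{k_i-k_j}{w_i-w_j}\,\psi(w_i-w_j)\,D_{ij}^2
$$
where the quotient is extended by continuity. As $|k_i-k_j|\leq m\min(1,|w_i-w_j|)$, this is at most $2m|D|^2$ in absolute value.\epf

\subsection{A dimension-free Taylor expansion}\label{subsec:taylor}
For $X,D,V\in\s$, define the remainder $E_{X,D}$ by
\begin{equation}\label{eq:expansion}
\nabla_V\,\tfrac12\,d^{\,2}\big(e^X,e^{D/2}e^Ve^{D/2}\big)=-W(X,D)+H(W(X,D))V+E_{X,D}(V)
\end{equation}
where $\nabla_V$ is the Euclidean gradient on $\s$. Let $T_{X,D}(V)$ be the quadratic term in the Taylor series of $E_{X,D}(V)$.

\begin{proposition}[Taylor expansion]\label{prop:taylor}
There is an absolute constant $r_0>0$ such that the following hold, with $k=C(1+\|X\|)$, whenever $\|D\|,\|V\|\leq r_0$.\\
(i) As operators on $\s$, equipped with either $|\cdot|$ or $\|\cdot\|$, the difference $H(W(X,D))-H(X)$ has norm at most $k\|D\|$, and $H(X)-\mathrm{Id}$ has norm at most $C\|X\|$.\\
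(ii) $\|E_{X,D}(V)\|\leq k\|V\|^2$, and the derivative of $E_{X,D}$ at $V$ has norm at most $k\|V\|$ on $(\s,|\cdot|)$.\\
(iii) $\|T_{X,D}(V)\|\leq k\|V\|^2$, $\;\|E_{X,D}(V)-T_{X,D}(V)\|\leq k\|V\|^3$, and $\|T_{X,D}(V)-T_{X,0}(V)\|\leq k\|D\|\,\|V\|^2$.
\end{proposition}
\pf Let $L(g)=\log(ge^Xg^\top)$. By the formula for the derivative of the exponential, the left-hand side of (\ref{eq:expansion}) equals
$$
\Gamma(D,V)=-\int_{-1/2}^{1/2}e^{tV}\,L\big(e^{-V/2}e^{-D/2}\big)\,e^{-tV}\,dt
$$
Allow $g$ to be complex, with $\|g-I\|\leq1/10$. Then $P=(g^\top g)^{-1}$ satisfies $\|P-I\|\leq1/2$. Put $Y=ge^Xg^\top$. For $t>0$, one has $Y+t=g(e^X+tP)g^\top$, and the Hermitian part of $e^X+tP$ is at least $e^{-\|X\|}+t/2$. Hence $R_t=(Y+t)^{-1}$ exists and, using $YR_t=I-tR_t$,
$$
\|R_t\|\leq\frac{C}{e^{-\|X\|}+t}\hspace{1cm}\|I-tR_t\|\leq C\min\big(1,e^{\|X\|}/t\big)
$$
It follows that $L(g)=\int_0^\infty\big((1+t)^{-1}-R_t\big)dt$ is a holomorphic extension of $L$, with $\|L(g)\|\leq k$. (Use the first bound for $t\leq1$ and the second for $t\geq1$.) Its derivative in the direction $Ag$ is
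$$
\int_0^\infty\Big(R_t\,A\,(I-tR_t)+(I-tR_t)\,A^\top R_t\Big)dt
$$
and the same bounds show that this has Frobenius norm at most $k|A|$.

Consequently, $\Gamma$ is holomorphic for complex $D,V$ in an operator norm ball of absolute radius. On this ball, $\|\Gamma\|\leq k$, and the derivative of $\Gamma$ with respect to $V$, in any direction $B$, has Frobenius norm at most $k|B|$. Cauchy's estimates, applied to these two functions along complex lines, give (ii), (iii) and the first part of (i). They also bound the norm of $H(X)$ by $k$, which gives the second part of (i) when $\|X\|>r_0$. When $\|X\|\leq r_0$, apply the first part to $X=W(0,-X)$.\epf

Write $V_U=U^\top VU$, and let $dU$ be the Haar probability measure on $\mathrm{SO}(m)$. The distribution of $V_U$ is the same as it would be under Haar measure on $\mathrm{O}(m)$. On $\s$, orthogonally invariant quadratic forms are multiples of $|V|^2$, and invariant cubic forms are multiples of $\tr\,V^3$. Define $\beta(X)$ by requiring that the cubic Taylor term of $V\mapsto\int\frac12d^{\,2}(e^X,e^{V_U})\,dU$ be $\beta(X)\,\tr(V^3)/3$. When $m=2$, this term vanishes, and $\beta$ is taken to be $0$. Then, for $\|D\|\leq r_0$,
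\begin{equation}\label{eq:beta}
\beta(-X)=-\beta(X)\hspace{0.8cm}|\beta(W(X,D))-\beta(X)|\leq C(1+\|X\|)\|D\|\hspace{0.8cm}|\beta(X)|\leq C\|X\|
\end{equation}
The first identity expresses invariance under inversion. For the other two, note that $\int U\,T_{X,D}(V_U)\,U^\top dU$ equals $\beta(W(X,D))$ times the traceless part of $V^2$. If $m\geq3$ and $V=r_0\,\mathrm{diag}(1,-1,0,\ldots,0)$, this traceless part has operator norm at least $r_0^2/2$. It remains to apply item (iii), again with $X=W(0,-X)$ when $X$ is small.

\section{Gaussian samples in high dimension}\label{sec:gauss}
Under (\ref{eq:pdf}), scale and shape are independent, and the scale is normal with variance $\sigma^2$. The centre of mass is computed separately in the two factors. This proves the assertion about $t_N$ made in the introduction. By congruence invariance, one may take $\bar Y=I$. From now on, the samples are replaced by their shapes, so that
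$$
Y_n=e^{X_n}\hspace{1cm}\hat Y_N=e^{\Delta}
$$
where $X_1,\ldots,X_N$ are independent copies of a random matrix $X\in\s$. The distribution of $X$ is invariant under orthogonal conjugation and under $X\mapsto-X$. The following notation will be used,
\begin{equation}\label{eq:scales}
h=\sigma^2\iota\hspace{0.8cm}\varepsilon=\frac{m^2}{N\iota}\hspace{0.8cm}s=\Big(\frac{\varepsilon}{m}\Big)^{1/2}\hspace{0.8cm}\mbox{so that}\hspace{0.5cm}N\iota=\frac{m}{s^2}\hspace{0.5cm}\frac{N}{\sigma^2}=\frac{m}{hs^2}
\end{equation}
Here $h$ will be seen to be the mean Hessian, and $s$ is the scale of the eigenvalues of $\Delta$.

Paragraph \ref{subsec:one} deals with a single sample, and Paragraph \ref{subsec:avg} with sample averages. Paragraph \ref{subsec:equiv} gives two exact identities for the distribution of $\Delta$.

\subsection{Fisher information and spectral radius}\label{subsec:one}
A probability measure satisfies the logarithmic Sobolev inequality $\mathrm{LSI}(\alpha)$ if $\mathrm{Ent}(f^2)\leq2\alpha\,\E|\nabla f|^2$ for all locally Lipschitz $f$. Three standard facts will be used.

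(F1) A density $e^{-\Omega}$ on a convex set, with $\nabla^2\Omega\geq1/\alpha$, satisfies $\mathrm{LSI}(\alpha)$. This inequality passes to products~\cite{bgl}. Haar measure on $\mathrm{SO}(m)$, with the Frobenius metric, satisfies $\mathrm{LSI}(C/m)$~\cite{meckes}.

(F2) $\mathrm{LSI}(\alpha)$ implies $\mathrm{Var}f\leq\alpha\,\E|\nabla f|^2$, and $\Prob(f>\E f+t)\leq e^{-t^2/2\alpha}$ for $1$-Lipschitz $f$~\cite{bgl}. It also implies $\|f-\E f\|_{L^8}\leq C\alpha^{1/2}\|\nabla f\|_{L^8}$~\cite{aida}, and the inequality of Bobkov and G\"otze~\cite{bobkov},
\begin{equation}\label{eq:bg}
\E\,e^{f-\E f}\leq\E\,e^{\alpha|\nabla f|^2}
\end{equation}

(F3) Under $\gamma$, the mean of $\|Z\|$ is at most $C\sqrt m$~\cite{vershynin}. With (F2), this gives $\int e^{\|Z\|^2/8}d\gamma\leq e^{Cm}$, and $\gamma(\|Z\|>t\sqrt m)\leq e^{-cmt^2}$ for $t\geq C$.

\begin{proposition}[A single sample]\label{prop:one}
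The following hold.\\
(i) The covariance of $X$ is $h\sigma^2\,\mathrm{Id}$, and $h=1+\E\kappa(X)/q$. Moreover, $\mathrm{Var}\,|X|^2\leq4q(h\sigma^2)^2$.\\
(ii) $\max(\sigma^{-2},m/8)\leq\iota\leq\big(\sigma^{-1}+\sqrt{m/6}\,\big)^2$. In particular, $h\geq1$, $s^2\leq8/N$, and
\begin{equation}\label{eq:eps}
\tfrac12\min(m,m^2\sigma^2)\leq N\varepsilon\leq8\min(m,m^2\sigma^2)
\end{equation}
(iii) For $a\geq1$, $\;(\E\|X\|^a)^{1/a}\leq C_a(m\sigma^2h)^{1/2}=C_a\sqrt N\,hs$.
\end{proposition}
\pf Let $r_1>\ldots>r_m$ be the logarithms of the eigenvalues of a sample from $G(I,\sigma)$. By~\cite[Proposition 6]{said}, their density is proportional to $e^{-\Omega}$, where
$$
\Omega(r)=\frac{|r|^2}{2\sigma^2}-\sum_{i<j}\log\sinh\frac{r_i-r_j}{2}
$$
This density vanishes on the boundary of its domain, so integration by parts produces no boundary term. It satisfies $\mathrm{LSI}(\sigma^2)$, by (F1). The eigenvalues of $X$ form the projection $x$ of $r$ on the vectors with zero sum.

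Differentiating the integral which defines $\zeta$ gives $\E|r|^2=\sigma^3\zeta'/\zeta$. Hence $\E|X|^2=q\sigma^4\iota=qh\sigma^2$, and the covariance of $X$ is scalar by invariance. The identity $\E\langle x,\nabla\Omega\rangle=m-1$ reads $\E|X|^2/\sigma^2=q+\E\kappa(X)$. This gives the formula for $h$, and $h\geq1$. By (F2), $\mathrm{Var}\,|X|^2\leq4\sigma^2\E|X|^2$, which completes (i).

Let $\omega_i=(m+1-2i)/2$. Then $\langle\omega,v\rangle=\frac12\sum_{i<j}(v_i-v_j)$ for any vector $v$, and $|\omega|^2/q=m(m+1)/(6(m+2))$ lies in $[m/8,m/6]$. From $\E\langle\omega,\nabla\Omega\rangle=0$ and $\coth\geq1$ on the positive axis,
$$
\sigma^2|\omega|^2\leq\E\langle\omega,x\rangle\leq|\omega|\,\sigma\sqrt{qh}
$$
Therefore $\iota\geq m/8$. Since $\kappa(X)\leq\langle\omega,x\rangle$, one also has $h\leq1+\sigma\sqrt{hm/6}$, whence $\sqrt h\leq1+\sigma\sqrt{m/6}$. This proves (ii).

For (iii), let $r^*$ minimise $\Omega$, so that $r_i^*/\sigma^2=\sum_{j\neq i}\frac12\coth((r_i^*-r_j^*)/2)$. Let $z_1>\ldots>z_m$ be $\sigma$ times the zeros of the Hermite polynomial $H_m$. These satisfy $z_i/\sigma^2=\sum_{j\neq i}1/(z_i-z_j)$ and $|z_i|\leq\sigma\sqrt{2m+1}$~\cite{szego}. If $i$ maximises $r_i^*-z_i$, then $1/(r_i^*-r_j^*)\leq1/(z_i-z_j)$ for all $j\neq i$. Subtracting the two equations gives $r_i^*-z_i\leq m\sigma^2/2$. In the same way, all these differences are at least $-m\sigma^2/2$. By strong convexity,
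$$
\E|r-r^*|^2\leq\sigma^2\,\E\langle r-r^*,\nabla\Omega\rangle=m\sigma^2
$$
Applying (F2) to $|r-r^*|$ yields $(\E\|X\|^a)^{1/a}\leq C_a(\sigma\sqrt m+m\sigma^2)$. To conclude, use $h\geq\max(1,m\sigma^2/8)$.\epf

\subsection{Concentration of sample averages}\label{subsec:avg}
Let $\bar X$, $\bar H$, $\bar\beta$ and $\overline{\nabla\kappa}$ be the averages over $n$ of $X_n$, $H(X_n)$, $\beta(X_n)$ and $\nabla\kappa(X_n)$. Separate $\bar H$ into its isotropic and anisotropic parts,
$$
\bar H=\bar h\,\mathrm{Id}+\D\hspace{1cm}\bar h=1+\frac{1}{Nq}\sum_{n=1}^N\kappa(X_n)
$$
For $U\in\mathrm{SO}(m)$, let $\vartheta(U)$ be the least number such that $\|\D B_U\|\leq\vartheta(U)\|B\|$ and $|\D B_U|\leq\vartheta(U)|B|$ for all \emph{diagonal} $B\in\s$. The next proposition gathers all the required estimates into one random variable.

\begin{proposition}[Sample averages]\label{prop:avg}
There is a function $M\geq1$ of the samples, with $\E M^a\leq C_a$ for every $a\geq1$, such that
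\begin{subequations}
\begin{equation}\label{eq:Ma}
\frac1N\sum_{n=1}^N(1+\|X_n\|)\leq Mh\hspace{1cm}\max\Big(\|\bar X\|,\;|\bar\beta|,\;m^{-3/2}|\overline{\nabla\kappa}|,\;m|\bar h-h|\Big)\leq Mhs
\end{equation}
\begin{equation}\label{eq:Mb}
|\D V|\leq Mhs\sqrt m\,\|V\|=Mh\sqrt\varepsilon\,\|V\|\hspace{1cm}\mbox{for all }V\in\s
\end{equation}
\begin{equation}\label{eq:Mc}
\int\exp\left[m\Big(\frac{\vartheta(U)}{Mhs}\Big)^2\right]dU\leq e^m
\end{equation}
\end{subequations}
\end{proposition}
\pf It is enough to find a suitable variable for each inequality, and to take their maximum. The first inequality follows from Proposition \ref{prop:one}, since $\sqrt N s\leq\sqrt8$. The variables $\beta(X_n)$ and $m^{-3/2}\nabla\kappa(X_n)$ are odd in $X_n$, hence centred, and are bounded by $C\|X_n\|$. By the Marcinkiewicz--Zygmund inequality in Hilbert space, their averages have $L^a$ norm at most $C_ahs$. The variable $m\bar h$ has mean $mh$, and is a $2\sqrt{m/N}$-Lipschitz function of the eigenvalues of the $X_n$. By (F2), the $L^a$ norm of $m(\bar h-h)$ is at most $C_a\sigma\sqrt{m/N}\leq C_ahs$.

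For the remaining quantities, condition on the eigenvalues. Then $X_n=U_n^\top D_nU_n$, with $D_n$ fixed and $U_n$ independent and Haar distributed. Put $K=N^{-1}(\sum_n\|X_n\|^2)^{1/2}$, which has $L^a$ norm at most $C_ahs$. Fix $V\in\s$. By invariance, $\bar X$ and $\D V$ are conditionally centred, and so the conditional mean of $|\D V|$ is at most $CK|V|$. Moreover,
$$
(H(X_n)-\mathrm{Id})V=U_n^\top\Big[(H(D_n)-\mathrm{Id})(U_nVU_n^\top)\Big]U_n
$$
Item (i) of Proposition \ref{prop:taylor}, used in both norms, shows that $(U_1,\ldots,U_N)\mapsto\D V$ is $CK\|V\|$-Lipschitz into $(\s,|\cdot|)$. Likewise, $\bar X$ is $2K$-Lipschitz. By (F1) and (F2), for any unit vector $e$ and $t>0$, each of the events
$$
|e^\top\bar Xe|>tK\hspace{1cm}|e^\top(\D V)e|>tK\|V\|\hspace{1cm}|\D V|>CK|V|+tK\|V\|
$$
has conditional probability at most $2e^{-cmt^2}$.

The norm of a linear map on a normed space of dimension $n$ is at most twice its maximum on a fixed set of $5^n$ points of the unit ball. The operator norm of a symmetric matrix is at most twice the maximum modulus of its quadratic form on a fixed set of $9^m$ unit vectors~\cite{vershynin}. Take union bounds over these sets, with $n=m-1$ for diagonal matrices, and with $n=q$ and $t\sqrt m$ in place of $t$ for the whole of $\s$. It follows that there is an absolute $C_1$ such that, for fixed $U$ and $t\geq1$, each of
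$$
\|\bar X\|\hspace{1cm}m^{-1/2}\sup_{\|V\|\leq1}|\D V|\hspace{1cm}\vartheta(U)
$$
exceeds $C_1Kt$ with conditional probability at most $e^{-2mt^2}$. This settles $\bar X$ and (\ref{eq:Mb}).

By Fubini's theorem, it also shows that $A=\int\exp[m\vartheta(U)^2/(C_1K)^2]\,dU$ has mean at most $2e^m$. Thus $A'=\max(1,m^{-1}\log A)$ has bounded moments. By Jensen's inequality, (\ref{eq:Mc}) holds as soon as $Mhs\geq C_1K\sqrt{A'}$.\epf

\subsection{Two consequences of equivariance}\label{subsec:equiv}
For data $y=(Y_1,\ldots,Y_N)$ and $\theta\in\mathcal{S}_m$, let $L_\theta(y)$ be the likelihood of the centre $\theta$, and $\bar L(y)=\int L_\theta(y)\,dv(\theta)$, with $dv$ the volume element. The posterior distribution is $\pi_y(d\theta)=L_\theta(y)\,dv(\theta)/\bar L(y)$. The following is a form of the classical formula for transformation models~\cite{fisher}\cite{bn}.

\begin{proposition}[Posterior representation]\label{prop:post}
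If $f(\theta,y)\geq0$ is invariant under the simultaneous action of $\mathrm{SL}(m)$ on $\theta$ and $y$ by congruence, then $\E f(I,y)=\E\int f(\theta,y)\,\pi_y(d\theta)$.
\end{proposition}
\pf The kernel $k(\theta,\theta')=\int f(\theta,y)L_\theta(y)L_{\theta'}(y)\bar L(y)^{-1}dv^{\otimes N}(y)$ is invariant. The two sides of the identity are $\int k(I,\theta)\,dv(\theta)$ and $\int k(\theta,I)\,dv(\theta)$. Write $\theta=g^\top g$, so that $dv$ is the image of a Haar measure on $\mathrm{SL}(m)$. Since $k(I,g^\top g)=k(g^{-\top}g^{-1},I)$, and this Haar measure is invariant under $g\mapsto g^{-1}$, the two integrals agree.\epf

Use the coordinate $V\in\s$ defined by $\theta=\hat Y_N^{1/2}e^V\hat Y_N^{1/2}$. Let $\tilde\pi_y$ be the distribution of $(N\iota)^{1/2}V_U$, where $V$ is drawn from $\pi_y$ and $U$ is an independent Haar matrix. Apply the proposition to functions of the eigenvalues of $\theta^{-1}\hat Y_N$, which are those of $e^{-V}$. The distribution of $\Delta$ is invariant under conjugation and change of sign, so
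\begin{equation}\label{eq:mixture}
\mathcal{L}\{Z_N\}=\E\,\tilde\pi_y
\end{equation}

The second identity is a localised version of the one behind the intrinsic Cram\'er--Rao bound~\cite{smith}. It involves the standardised score $S=(N\iota)^{1/2}\bar X/h$.

\begin{proposition}[Integration by parts]\label{prop:ibp}
One has $\E|S|^2=q$ and $\mathrm{Var}\,|S|^2\leq4q$. For any smooth function $f$ on $\s$ with compact support,
\begin{equation}\label{eq:ibp}
\E\Big[f(Z_N)\big(q+\kappa(\Delta)\big)+\langle\nabla f(Z_N),Z_N\rangle\Big]=\E\Big[f(Z_N)\,\langle Z_N,S\rangle\Big]
\end{equation}
\end{proposition}
\pf The score is $S=N^{-1/2}\sum_nX_n/(h\sigma^2)^{1/2}$. By item (i) of Proposition \ref{prop:one}, its covariance is the identity, and $\mathrm{Var}\,|S|^2\leq4q/N+2q(N-1)/N\leq4q$.

Let $B\in\s$. If the true centre is $e^{tB}$, the distribution of $W=W(\log\hat Y_N,tB)$ does not depend on $t$, by equivariance. Thus the expectation of $f((N\iota)^{1/2}W)\langle W,B\rangle$ is constant. Differentiate it at $t=0$. This is legitimate, since $f$ has compact support and the samples have Gaussian tails. The derivative of $W$ is $-H(\Delta)B$, and that of the log-likelihood is $N\langle\bar X,B\rangle/\sigma^2$. Summing over an orthonormal basis of matrices $B$, and using $H(\Delta)\Delta=\Delta$, gives (\ref{eq:ibp}).\epf

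\section{Normal approximation of the centre of mass}\label{sec:main}
Paragraph \ref{subsec:main} contains the main result. Paragraph \ref{subsec:conf} treats the case where $\sigma$ is unknown.

\subsection{The exact order of the error}\label{subsec:main}
In view of (\ref{eq:eps}), the following proposition contains the statement (\ref{eq:intro}) of the introduction.

\begin{proposition}[Sharp normal approximation]\label{prop:main}
Let $m\geq2$, $\sigma>0$, $N\geq1$ and $\bar Y\in\mathcal{P}_m$. Let $Z_N$ be the standardised error (\ref{eq:iota}) of the centre of mass of $N$ independent samples from $G(\bar Y,\sigma)$, and $\varepsilon=m^2/(N\iota)$. Then, for absolute constants $c,C>0$,
\begin{equation}\label{eq:main}
c\,\min(1,\varepsilon)\leq\TV\big(\mathcal{L}\{Z_N\},\gamma\big)\leq C\,\min(1,\varepsilon)
\end{equation}
Moreover, this distance tends to $1$ along any sequence of triples $(m,\sigma,N)$ for which $\varepsilon\rightarrow\infty$.
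\end{proposition}
\pf Two lemmas are needed. Lemma \ref{lem:upper} compares densities, and Lemma \ref{lem:lower} provides a function which distinguishes $\mathcal{L}\{Z_N\}$ from $\gamma$. They are proved in Appendices \ref{app:upper} and \ref{app:lower}. Introduce the residuals $W_n$ and the isotropic part $\hat h$ of the observed Hessian,
\begin{equation}\label{eq:resid}
W_n=W(X_n,\Delta)\hspace{1cm}\hat h=1+\frac{1}{Nq}\sum_{n=1}^N\kappa(W_n)
\end{equation}

\begin{lemma}[Comparison of densities]\label{lem:upper}
There is an absolute constant $\varepsilon_0>0$ such that the following hold when $\varepsilon\leq\varepsilon_0$.\\
(i) The event $\mathcal{G}=\{M\leq\varepsilon^{-1/20}\}$ has probability at least $1-C\varepsilon^4$. On this event,
$$
\|\Delta\|\leq4Ms\hspace{1cm}|\hat h-\bar h|\leq CM^2hs^2\hspace{1cm}\TV(\tilde\pi_y,\gamma)\leq C(Ms+M^8\varepsilon)
$$
(ii) There is a probability measure $\mu=(1+\varphi)\,\gamma$ with $\|\varphi\|_{L^2(\gamma)}\leq C\varepsilon$ and $\TV(\mathcal{L}\{Z_N\},\mu)\leq C\varepsilon^4$.
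\end{lemma}

\begin{lemma}[A distinguishing function]\label{lem:lower}
Let $\xi(Z)=(|Z|^2-q)/m$.\\
(i) For each $K\geq1$, there is a function $\phi$ on $\s$ with $|\phi|\leq C\min(K,1+|\xi|)$ and
$$
\E\,\phi(Z_N)\leq\Prob\big(|\xi(Z_N)|>K\big)^{1/2}\hspace{1cm}\int\phi\,d\gamma\geq c\min(1,\varepsilon)-Ce^{-cK}
$$
(ii) $\TV(\mathcal{L}\{Z_N\},\gamma)\geq1-C\varepsilon^{-1/2}$.
\end{lemma}

Write $\delta=\TV(\mathcal{L}\{Z_N\},\gamma)$. Item (ii) of Lemma \ref{lem:upper} gives the upper bound in (\ref{eq:main}) when $\varepsilon\leq\varepsilon_0$, and this bound is trivial otherwise. Item (ii) of Lemma \ref{lem:lower} gives the last assertion of the proposition.

For the lower bound, recall that $|Z|^2$ is chi-squared under $\gamma$, so that $\gamma(|\xi|>K)\leq Ce^{-cK}$. Lemma \ref{lem:lower} therefore implies
$$
c\min(1,\varepsilon)\leq CK\delta+\sqrt\delta+Ce^{-cK}\hspace{1cm}\mbox{for all }K\geq1
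$$
Hence $\delta>0$, and the choice $K=\delta^{-1/2}$ gives
\begin{equation}\label{eq:weak}
\delta\geq c\min(1,\varepsilon)^2
\end{equation}
This suffices when $\varepsilon$ exceeds any given absolute constant. For small $\varepsilon$, take $K=1/\varepsilon$. By Lemma \ref{lem:upper} and the Cauchy--Schwarz inequality, $\Prob(|\xi(Z_N)|>K)\leq C\varepsilon^4$. Thus $\int\phi\,d\mu\leq C\varepsilon^2+CK\varepsilon^4\leq C\varepsilon^2$, while $\int\phi\,d\gamma\geq c\varepsilon$. By H\"older's inequality, with all norms taken under $\gamma$,
$$
c\,\varepsilon\leq\Big|\int\phi\,\varphi\,d\gamma\Big|\leq\|\phi\|_{L^4}\,\|\varphi\|_{L^1}^{1/2}\,\|\varphi\|_{L^2}^{1/2}\leq C\big(\varepsilon\,\|\varphi\|_{L^1}\big)^{1/2}
$$
It follows that $\|\varphi\|_{L^1}\geq c\varepsilon$, and $\delta\geq\frac12\|\varphi\|_{L^1}-C\varepsilon^4\geq c\varepsilon$.\epf

\textbf{Remark\,:} The proof of (\ref{eq:weak}) uses no property of $\hat Y_N$ except equivariance under congruence. So, unless $\varepsilon\rightarrow0$, the standardised error of no equivariant estimator can approach $\gamma$ in total variation. The obstruction is the curvature term $\kappa(\Delta)$ in (\ref{eq:ibp}), and the centre of mass reaches the threshold which this term imposes.

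\subsection{Confidence regions for unknown dispersion}\label{subsec:conf}
The information $\iota$ can be estimated from the residuals (\ref{eq:resid}). In terms of the original data, $W_n$ is the traceless part of $\log(\hat Y_N^{-1/2}Y_n\hat Y_N^{-1/2})$. For $N\geq2$, let
$$
\hat v=\frac1N\sum_{n=1}^N|W_n|^2\hspace{1cm}\hat\iota=q\,\hat h^2/\hat v
$$
Neither $\sigma$ nor $\zeta$ enters these expressions.

\begin{proposition}[Estimated information]\label{prop:conf}
For all $m\geq2$, $\sigma>0$ and $N\geq2$,
\begin{equation}\label{eq:conf}
\TV\big(\mathcal{L}\{(N\hat\iota)^{1/2}\Delta\},\gamma\big)\leq C\big(m/N+N^{-1/2}\big)
\end{equation}
\end{proposition}
\pf Since $\varepsilon\leq8m/N$, one may assume $\varepsilon\leq\varepsilon_0$. The statistic $\hat\iota$ is invariant under congruence and inversion. By Proposition \ref{prop:post}, the distribution in (\ref{eq:conf}) is the expectation of the image of $\tilde\pi_y$ under multiplication by $(\hat\iota/\iota)^{1/2}$. This multiplication moves $\gamma$ by at most $C\min(1,m|\hat\iota/\iota-1|)$ in total variation. Put $v=\E|X|^2=qh\sigma^2$, so that $\hat\iota/\iota=(\hat h/h)^2(v/\hat v)$. By item (i) of Lemma \ref{lem:upper}, the distance in (\ref{eq:conf}) is at most
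$$
C(s+\varepsilon)+Cm\,\E\Big[\big(|\hat h/h-1|+|\hat v/v-1|\big)\mathbf{1}_{\mathcal{G}}\Big]
$$
On $\mathcal{G}$, one has $m|\hat h/h-1|\leq Ms+CM^2\varepsilon$. Let $\bar v$ be the average of the $|X_n|^2$. Proposition \ref{prop:one} gives $m\,\E|\bar v/v-1|\leq CN^{-1/2}$. By convexity along the line through $\Delta$, on $\mathcal{G}$,
$$
0\leq\bar v-\hat v\leq2\langle\bar X,\Delta\rangle\leq8M^2mhs^2=8M^2m^2\sigma^2/N\leq16M^2v/N
$$
Together with $s^2\leq8/N$, these bounds prove (\ref{eq:conf}).\epf

Given any Borel set $A\subset\s$, consider the matrices $\theta$ such that the traceless part of $(N\hat\iota)^{1/2}\log(\theta^{-1/2}\hat Y_N\theta^{-1/2})$ lies in $A$. They form a confidence region for the shape of $\bar Y$, whose coverage differs from $\gamma(A)$ by at most the right-hand side of (\ref{eq:conf}). For example, $A$ may be a Frobenius ball, calibrated by a chi-squared quantile, or an operator norm ball, calibrated by the extreme eigenvalues of a traceless Gaussian matrix.

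\appendices

\section{Proof of Lemma \ref{lem:upper}}\label{app:upper}
Put $R=\varepsilon^{-1/20}$. The bound on the probability of $\mathcal{G}=\{M\leq R\}$ is Markov's inequality for $M^{80}$. The constant $\varepsilon_0$ is chosen so that $R$ is as large, and $R^3\sqrt\varepsilon$ and $R^{10}\varepsilon$ are as small, as required below. Note that $s\leq\sqrt\varepsilon$. Until the last step, the samples are fixed in $\mathcal{G}$. In particular, $|\bar h/h-1|\leq1/4$.

\medskip
--- \textbf{Step 1, position of the centre of mass}\,: By (\ref{eq:expansion}) with $D=0$, the point $e^V$ is stationary for the sum of squared distances exactly when $V$ is fixed by the map
$$
V\longmapsto\bar h^{-1}\Big(\bar X-\D V-\frac1N\sum_{n=1}^NE_{X_n,0}(V)\Big)
$$
If $\|V\|\leq4Ms$, then (\ref{eq:Ma}), (\ref{eq:Mb}) and Proposition \ref{prop:taylor} bound the operator norm of the bracket by $Mhs(1+4M\sqrt\varepsilon+CM^2s)\leq2Mhs$. So the map preserves this ball, and has a fixed point in it by Brouwer's theorem. The stationary point being unique, $\|\Delta\|\leq4Ms$.

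Let $\hat H$ and $\hat\beta$ be the averages of $H(W_n)$ and $\beta(W_n)$. From Proposition \ref{prop:kappa}, (\ref{eq:beta}) and (\ref{eq:Ma}),
\begin{equation}\label{eq:hats}
|\hat h-\bar h|\leq\frac{|\overline{\nabla\kappa}|\,|\Delta|+m|\Delta|^2}{q}\leq CM^2hs^2\hspace{1cm}|\hat\beta|\leq CM^2hs
\end{equation}

--- \textbf{Step 2, expansion of the posterior}\,: In the coordinate $V$, the density of $\pi_y$ is proportional to $J(V)\exp[-NF(V)/\sigma^2]$, where
$$
F(V)=\frac{1}{2N}\sum_{n=1}^N\Big[d^{\,2}\big(Y_n,e^{\Delta/2}e^Ve^{\Delta/2}\big)-d^{\,2}\big(Y_n,e^\Delta\big)\Big]
$$
Write $F(V)=\bar h|V|^2/2+u(V)$. Since $\sum_nW_n=0$, formula (\ref{eq:expansion}) with $D=\Delta$ gives
$$
\nabla u(V)=\D V+w(V)\hspace{1cm}w(V)=(\hat H-\bar H)V+\frac1N\sum_{n=1}^NE_{X_n,\Delta}(V)
$$
Let $Z=\sqrt m\,V/s$ be the standardised coordinate, and $\rho=1+\|V\|/s=1+\|Z\|/\sqrt m$. Define two convex sets $\mathcal{K}\subset\mathcal{B}$, both invariant under conjugation and independent of the samples,
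$$
\mathcal{B}=\{|Z|\leq Rm\}=\{|V|\leq R\sqrt\varepsilon\}\hspace{1cm}\mathcal{K}=\{\|Z\|\leq R\sqrt m\}=\{\|V\|\leq Rs\}
$$
Proposition \ref{prop:taylor} applies on $\mathcal{B}$. With $w'$ the derivative of $w$, it yields
\begin{equation}\label{eq:w}
\|w(V)\|\leq CM^2hs^2\rho^2\hspace{0.8cm}|w'(V)B|\leq CM^2hs\rho\,|B|\hspace{0.8cm}|w(V)|\leq CM^2hs\rho\,|V|
\end{equation}
where the third bound follows by integrating the second. Combining this with (\ref{eq:Mb}) gives two bounds on $\mathcal{B}$,
\begin{equation}\label{eq:gradu}
|\nabla u(V)|\leq CM^2hs\rho\,\big(s\sqrt m+|V|\big)\hspace{1cm}|\nabla u(V)|\leq CR^3\sqrt\varepsilon\,h|V|\leq h|V|/4
\end{equation}

--- \textbf{Step 3, localisation}\,: By the second bound in (\ref{eq:gradu}), $|Z|^2/4\leq NF/\sigma^2\leq|Z|^2$ on $\mathcal{B}$. Since $F$ is convex along rays and $F(0)=0$, one has $NF/\sigma^2\geq Rm|Z|/4$ outside $\mathcal{B}$. By (\ref{eq:J}), $0\leq\log J\leq ms|Z|\leq Rm|Z|/8$. Therefore
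$$
\pi_y(\mathcal{B}^c)\leq\frac{\int_{\mathcal{B}^c}e^{-Rm|Z|/8}\,dZ}{\int_{\mathcal{B}}e^{-|Z|^2}\,dZ}\leq e^{-R^2m^2/16}\int_{\s}e^{-m|Z|}\,dZ\leq e^{-R^2m^2/16}\,C^{m^2}\leq e^{-cR^2}
$$
Let $\gamma_{\mathcal{B}}$ and $\gamma_{\mathcal{K}}$ be $\gamma$ conditioned on $\mathcal{B}$ and on $\mathcal{K}$. Both satisfy $\mathrm{LSI}(1)$. The density of $\pi_y(\cdot|\mathcal{B})$ with respect to $\gamma_{\mathcal{B}}$ is proportional to $e^f$, where
$$
f=-(\bar h/h-1)|Z|^2/2-Nu/\sigma^2+\log J+\mathrm{constant}
$$
and the constant is chosen so that $\int f\,d\gamma_{\mathcal{B}}=0$. Gradients in $Z$ are $s/\sqrt m$ times gradients in $V$. So (\ref{eq:J}), (\ref{eq:Ma}) and the first bound in (\ref{eq:gradu}) give
$$
|\nabla_Zf|^2\leq CR^6\varepsilon\,m\rho^2\leq(m+\|Z\|^2)/32
$$
By (\ref{eq:bg}) and (F3), $\int e^{2f}d\gamma_{\mathcal{B}}\leq e^{Cm}$. By Jensen's inequality, $\int e^fd\gamma_{\mathcal{B}}\geq1$. The Cauchy--Schwarz inequality then gives $\pi_y(\mathcal{K}^c|\mathcal{B})\leq e^{Cm}\gamma_{\mathcal{B}}(\mathcal{K}^c)^{1/2}\leq e^{-cR^2}$. In conclusion,
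\begin{equation}\label{eq:local}
\tilde\pi_y(\mathcal{K}^c)=\pi_y(\mathcal{K}^c)\leq C\varepsilon^4\hspace{1cm}\gamma(\mathcal{K}^c)\leq C\varepsilon^4
\end{equation}

--- \textbf{Step 4, averaging over rotations}\,: Passing from $\pi_y$ to $\tilde\pi_y$ replaces $-Nu/\sigma^2$ by
$$
\Phi(V)=\log\int\exp\big[-Nu(V_U)/\sigma^2\big]\,dU
$$
This step proves that
\begin{equation}\label{eq:key}
|\nabla_Z\Phi|\leq CM^4\rho^5\,\varepsilon\hspace{1cm}\mbox{on }\mathcal{K}
\end{equation}
Since $\Phi$ is orthogonally invariant, one may take $V$ diagonal, and then $\nabla\Phi(V)$ is diagonal too. Let $B\in\s$ be diagonal with $|B|=1$. Then
\begin{equation}\label{eq:dPhi}
\langle\nabla\Phi(V),B\rangle=-\frac{m}{hs^2}\int g\,d\nu\hspace{1cm}g(U)=\langle\nabla u(V_U),B_U\rangle
\end{equation}
where $\nu$ is the probability measure on $\mathrm{SO}(m)$ with density proportional to $\exp[-Nu(V_U)/\sigma^2]$.

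First, consider the mean $\bar g=\int g\,dU$ under Haar measure. Averaging over $U$ turns the linear term $(\hat H-\bar h\,\mathrm{Id})V$ of $\nabla u$ into $(\hat h-\bar h)V$. It turns the quadratic term into $\hat\beta$ times the traceless part of $V^2$. By item (iii) of Proposition \ref{prop:taylor} and (\ref{eq:hats}),
\begin{equation}\label{eq:gbar}
|\bar g|\leq\sqrt m\,\Big(|\hat h-\bar h|\,\|V\|+|\hat\beta|\,\|V\|^2+CMh\|V\|^3\Big)\leq CM^2\rho^3\,hs^3\sqrt m
\end{equation}

Next, consider the relative entropy of $\nu$ with respect to Haar measure. Along $Ue^{tA}$, with $A$ skew-symmetric, the derivative of $V_U$ is the commutator $[V_U,A]$, of Frobenius norm at most $2\|V\|\,|A|$. By (\ref{eq:gradu}) and $|V|\leq s\rho\sqrt m$, the gradient of the log-density of $\nu$ is at most $CM^2\rho^3m^{3/2}s$. By (F1), the relative entropy is at most
$$
\eta=CM^4\rho^6m^2s^2
$$
Note that $\eta/m\leq CR^{10}\varepsilon$ is small.

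Finally, consider the fluctuations of $g$. The Hessian of $u$ is self-adjoint, so the derivative of $g$ along $Ue^{tA}$ is
$$
\big\langle\nabla u(V_U),[B_U,A]\big\rangle+\big\langle\D B_U+w'(V_U)B_U,[V_U,A]\big\rangle
$$
The first term is at most $2\|\nabla u(V_U)\|\,|A|$. Using the definition of $\vartheta$ for both $V$ and $B$, and (\ref{eq:w}),
$$
|\nabla g(U)|\leq C\big(\vartheta(U)s\rho+M^2hs^2\rho^2\big)\leq b\Big(1+\frac{\vartheta(U)}{Mhs}\Big)\hspace{1cm}b=CM^2hs^2\rho^2
$$
Take $\lambda=\pm\sqrt{m\eta}/b$. By (\ref{eq:bg}), with an absolute constant $C_2$,
$$
\log\int e^{\lambda(g-\bar g)}\,dU\leq\log\int\exp\left[C_2\,\eta\Big(1+\frac{\vartheta(U)^2}{(Mhs)^2}\Big)\right]dU\leq2C_2\,\eta
$$
The last inequality follows from (\ref{eq:Mc}) and Jensen's inequality, because $C_2\eta\leq m$. The variational inequality for relative entropy now gives $\lambda\int(g-\bar g)\,d\nu\leq\eta+2C_2\eta$. That is,
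$$
\Big|\int g\,d\nu-\bar g\Big|\leq Cb\sqrt{\eta/m}\leq CM^4\rho^5\,hs^3\sqrt m
$$
Insert this and (\ref{eq:gbar}) into (\ref{eq:dPhi}), and multiply by $s/\sqrt m$. The result is $|\nabla_Z\Phi|\leq CM^4\rho^5ms^2$, which is (\ref{eq:key}).

\medskip
--- \textbf{Step 5, the conditional density}\,: In this step, norms are taken under $\gamma_{\mathcal{K}}$, for which $\rho$ has bounded moments by (F3). The density of $\tilde\pi_y(\cdot|\mathcal{K})$ with respect to $\gamma_{\mathcal{K}}$ is $f_y=e^\Theta/\int e^\Theta d\gamma_{\mathcal{K}}$, where
$$
\Theta=-aQ+\Psi\hspace{1cm}a=m(\bar h/h-1)
$$
and $Q$ and $\Psi$ are obtained by centring $|Z|^2/2m$ and $\Phi+\log J$. Here $|a|\leq Ms$ and $|\nabla_ZQ|\leq\rho$. By (\ref{eq:J}) and (\ref{eq:key}), $|\nabla_Z\Psi|\leq CM^4\rho^5\varepsilon$. In particular, $\Theta$ is $1$-Lipschitz on $\mathcal{K}$. From (F2),
$$
\|Q\|_{L^8}\leq C\hspace{0.8cm}\|\Psi\|_{L^8}\leq CM^4\varepsilon\hspace{0.8cm}\|\Theta\|_{L^8}\leq CM^4\sqrt\varepsilon\hspace{0.8cm}\|e^{|\Theta|}\|_{L^4}\leq C
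$$
Since $|e^\Theta-1-\Theta|\leq\Theta^2e^{|\Theta|}$, this difference has $L^2$ norm at most $CM^8\varepsilon$. Hence $1\leq\int e^\Theta d\gamma_{\mathcal{K}}\leq1+CM^8\varepsilon$, and
\begin{equation}\label{eq:fy}
\|f_y-1+aQ\|_{L^2}\leq CM^8\varepsilon
\end{equation}
With (\ref{eq:local}), this completes the proof of item (i).

\medskip
--- \textbf{Step 6, averaging over samples}\,: Let $\mu=\E[f_y|\mathcal{G}]\,\gamma_{\mathcal{K}}$. By (\ref{eq:mixture}) and (\ref{eq:local}), $\TV(\mathcal{L}\{Z_N\},\mu)\leq C\varepsilon^4$. The function $Q$ does not depend on the samples, and $\E a=0$ by Proposition \ref{prop:one}. Thus
$$
|\E[a|\mathcal{G}]|\leq2\,\E\big[|a|\mathbf{1}_{\mathcal{G}^c}\big]\leq C\varepsilon^2
$$
Averaging (\ref{eq:fy}) gives $\|d\mu/d\gamma_{\mathcal{K}}-1\|_{L^2(\gamma_{\mathcal{K}})}\leq C\varepsilon$. Since $\gamma(\mathcal{K}^c)\leq C\varepsilon^4$, the same bound holds with $\gamma$ in place of $\gamma_{\mathcal{K}}$. This is item (ii).\epf

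\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}
As before, $V=sZ/\sqrt m$, so that $V=\Delta$ when $Z=Z_N$. No restriction is placed on $\varepsilon$. Let
$$
\mathcal{A}=\{|Z|^2\geq q/2,\;\|Z\|\leq C_3\sqrt m\}
$$
For a large absolute $C_3$, (F3) and the usual chi-squared bounds give $\gamma(\mathcal{A})\geq c$ and $\gamma(\mathcal{A}^c)\leq Ce^{-cm}$. Since $s^2\leq8$, the eigenvalues of $V$ are bounded by an absolute constant on $\mathcal{A}$. On a bounded interval, $\psi(x)-1\geq cx^2$. As $\sum_{i<j}(v_i-v_j)^2=m|V|^2=s^2|Z|^2$,
\begin{equation}\label{eq:kappalow}
\kappa(V)/m\geq c\,\varepsilon\hspace{1cm}\mbox{on }\mathcal{A}
\end{equation}

Fix a smooth function $\chi:\mathbb{R}\rightarrow[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $f=\chi(\xi/K)$ and
$$
f_1=\frac1m\langle\nabla f,Z\rangle=\frac{2|Z|^2}{m^2K}\,\chi'(\xi/K)
$$
Then $|f_1|\leq C$, and $f_1=0$ where $|\xi|\leq K$. In (\ref{eq:ibp}), use
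$$
\langle Z_N,S\rangle\leq\frac{|Z_N|^2+|S|^2}{2}=q+\frac{m\,\xi(Z_N)}{2}+\frac{|S|^2-q}{2}
$$
Since $|S|^2-q$ is centred, with variance at most $4m^2$, this gives, with all functions evaluated at $Z_N$,
\begin{equation}\label{eq:test}
\E\Big[f\Big(\frac{\kappa(V)}{m}-\frac\xi2\Big)+f_1\Big]\leq\frac{1}{2m}\,\E\big[(f-1)(|S|^2-q)\big]\leq\Prob(|\xi|>K)^{1/2}
\end{equation}

For item (i), take $\phi=f\,\big(\min(1,\kappa(V)/m)-\xi/2\big)+f_1$. The bound on $|\phi|$ is immediate, and the bound on $\E\phi(Z_N)$ follows from (\ref{eq:test}). Under $\gamma$, the variable $\xi$ is centred and $\gamma(|\xi|>K)\leq Ce^{-cK}$. Hence, by (\ref{eq:kappalow}),
$$
\int\phi\,d\gamma\geq\int\min(1,\kappa(V)/m)\,d\gamma-Ce^{-cK}\geq c\min(1,\varepsilon)-Ce^{-cK}
$$

For item (ii), one may assume $\varepsilon\geq1$. Take $K=\sqrt\varepsilon$ and $\mathcal{A}'=\mathcal{A}\cap\{|\xi|\leq K\}$. By (\ref{eq:test}), $\E[f\,\kappa(V)/m]\leq CK$. So (\ref{eq:kappalow}) gives $\Prob(Z_N\in\mathcal{A}')\leq C\varepsilon^{-1/2}$. On the other hand, $m\geq\varepsilon/8$, so that $\gamma(\mathcal{A}')\geq1-Ce^{-c\sqrt\varepsilon}$. Subtracting these two bounds proves item (ii).\epf

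\end{document}
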